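# On the Tilt of the Noise Floor in Kernel Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether class labels always favor the leading kernel PCA components, even if the kernel does not suit the problem and the sample is too small for learning. We compare the squared kernel PCA coefficients with those of random labels, weighted by a function of the eigenvalues. We show that the expected difference is nonnegative for all kernels, distributions and sample sizes if and only if the weight function is operator monotone. In particular, interpolating the true labels never takes a larger expected squared norm than interpolating random labels, while the corresponding statements for the training errors of gradient flow and of spectral cut-off are false. The same condition decides whether the weighted coefficients can tell a complex problem from pure noise before it can be learned. Ridge weights do so with the minimax optimal number of examples, for every bounded kernel. If the eigenvalues decay like $j^{-a}$, relevant information in $d$ dimensions can be detected from order $d^{2a/(2a+1)}$ examples, and in general not from fewer. No assumptions on the eigenfunctions are needed.

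**Keywords:** kernel PCA, random labels, operator monotone functions, hypothesis testing

## 1. Introduction

Braun, Buhmann and Müller (2008) proposed to judge a data set by plotting the scalar products between its label vector and the eigenvectors of the kernel matrix. They proved that, for a suitable kernel, the signal occupies the first few coefficients, and they observed that the noise forms a floor under all of them. One purpose of the plot is to find out whether a large test error is due to a complex problem or to noisy labels.

This diagnosis matters most where their theorem says least. If the relevant dimension is far larger than the sample size, no coefficient stands out and the whole plot looks like a noise floor. Does this floor still slope towards the leading components? If so, can the slope be seen?

An example shows that the answer is not obvious. Take $N\gg n^2$ vectors with Gram matrix $\mathbf I-\frac1{2N}\mathbf 1\mathbf 1^\top$. Draw one of them at random, multiply it by a fair sign $Y$, and use the result as the input $X$ of a linear kernel. The label $Y$ is then an exact linear function of $X$. With high probability, no vector is drawn twice among $n$ examples, and the label vector is exactly the *last* eigenvector of the kernel matrix. This is a form of the "anti-learning" studied by Kowalczyk and Chapelle (2005).

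Nevertheless, there is a sense in which labels always lean towards the leading components, and we determine it exactly. Our contributions are as follows. (1) We show that the slope measured with ridge weights has nonnegative mean for every kernel and distribution, and we identify the cases of equality. (2) We show that this property characterizes mixtures of ridge weights. Every other weight function gives a negative slope of order $n$ on some noise-free problem. (3) We show that the slope yields a minimax optimal test against pure noise, which succeeds with polynomially fewer examples than learning requires. Earlier work is discussed in Section 5, and the longer proofs are in the appendices.

## 2. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of a pair $(X,Y)$ with $Y\in\{\pm1\}$. The relevant information is $g(x)=E(Y|X=x)$, and we speak of *pure noise* if $g=0$. The kernel is $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps measurably into a separable Hilbert space. We write $k\le1$ if $k(x,x)\le1$ for all $x$.

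We use the *unnormalized* kernel matrix $\mathbf K=(k(X_i,X_j))$, with eigenvalues $l_1\ge\dots\ge l_n$ and orthonormal eigenvectors $u_i$. The kernel PCA coefficients of $\mathbf y=(Y_1,\dots,Y_n)$ are $z_i=u_i^\top\mathbf y$. Under pure noise, each $z_i^2$ has mean one given the inputs.

A *filter* is a bounded, right-continuous function $\varphi:[0,\infty)\to\mathbb R$ with $|\varphi(l)|\le Cl$ for some $C$. Examples are the ridge filter $l/(l+t)$, the gradient flow filter $1-e^{-l/t}$, and the cut-off $1\{l\ge t\}$, where $t>0$. We define the *tilt* of the coefficients as

$$U_\varphi=\sum_{i=1}^n\varphi(l_i)\,(z_i^2-1)=\sum_{i\ne j}Y_iY_j\,\varphi(\mathbf K)_{ij},$$

and write $U_t$ for the ridge filter. Under pure noise and given the inputs, $U_\varphi$ has mean zero and variance at most $2\sum_i\varphi(l_i)^2$. The *tilt test* rejects pure noise if

$$U_\varphi>\Big(20\sum_i\varphi(l_i)^2\Big)^{1/2}.$$

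By Chebyshev's inequality it has level $0.1$. We say that a test *detects* a problem if it rejects with probability at least $0.9$.

For $D\ge1$ and $0<\rho\le1$, we call a problem *$(D,\rho)$-informative* if some $f=\langle\theta,\Phi\rangle$ satisfies

$$\|\theta\|^2\le D,\qquad Ef(X)^2\le1,\qquad fg\ge0,\qquad E[f(X)g(X)]\ge\rho .$$

If $g\neq0$ lies in the reproducing kernel Hilbert space, one can take $f=g/\|g\|_{L^2}$. Learning such a problem can require order $D$ examples, since $g$ may be an arbitrary sign pattern on $D$ equally likely orthonormal feature vectors.

It is convenient to absorb the labels into the features. Put $\xi_i=Y_i\Phi(X_i)$, let $\xi$ be an independent copy, and let $E_\xi$ integrate over $\xi$ only. The Gram matrix $\tilde{\mathbf K}$ of the $\xi_i$ arises from $\mathbf K$ by conjugation with $\operatorname{diag}(\mathbf y)$. Therefore

$$U_\varphi=\operatorname{off}\varphi(\tilde{\mathbf K}),\qquad\text{where }\operatorname{off}\mathbf M=\sum_{i\ne j}M_{ij}.$$

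For fixed $t>0$ and $B\subseteq[n]=\{1,\dots,n\}$, define

$$A_B=tI+\sum_{i\in B}\xi_i\otimes\xi_i,\qquad w_B(\xi)=\frac1{1+\langle\xi,A_B^{-1}\xi\rangle},\qquad \mathbf R=t(\tilde{\mathbf K}+t\mathbf I)^{-1},\qquad\mathbf S=\mathbf I-\mathbf R,$$

and let $A=A_{[n]}$. Then $0\prec\mathbf R\preceq\mathbf I$, $S_{ij}=\langle\xi_i,A^{-1}\xi_j\rangle$, $R_{ii}=w_{[n]\setminus\{i\}}(\xi_i)$, and $U_t=\operatorname{off}\mathbf S$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3. The Sign of the Tilt

### 3.1 Ridge Weights

Everything rests on one observation. An off-diagonal entry of the hat matrix $\mathbf S$ is a positive definite kernel in the two examples which index it.

**Lemma 1** *Let $i\ne j$, $B=[n]\setminus\{i,j\}$, and $\chi(\xi)=\sqrt{w_B(\xi)}\,A_B^{-1/2}\xi$. Then*

$$S_{ij}=\sqrt{w_B(\xi_i)w_B(\xi_j)}\;\sum_{m=0}^\infty\langle\chi(\xi_i),\chi(\xi_j)\rangle^{2m+1}.$$

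*Consequently,*

$$V_{ij}:=E\big[S_{ij}\,\big|\,(\xi_p)_{p\in B}\big]=\sum_{m=0}^\infty\Big\|E_\xi\big[\sqrt{w_B(\xi)}\,\chi(\xi)^{\otimes(2m+1)}\big]\Big\|^2\ge0. \tag{1}$$

**Proof** Let $\mathbf C$ be the $2\times2$ Gram matrix of $A_B^{-1/2}\xi_i$ and $A_B^{-1/2}\xi_j$. By the Woodbury identity, the block of $\mathbf S$ indexed by $i,j$ is $\mathbf I-(\mathbf I+\mathbf C)^{-1}$. Hence

$$S_{ij}=\frac{C_{12}}{(1+C_{11})(1+C_{22})-C_{12}^2}=\sqrt{w_B(\xi_i)w_B(\xi_j)}\;\frac{x}{1-x^2},\qquad x=\langle\chi(\xi_i),\chi(\xi_j)\rangle .$$

Since $\|\chi\|^2=1-w_B<1$, we can expand the geometric series. The absolute values of its terms sum to $|S_{ij}|\le1$, so we may integrate term by term. As $\xi_i$ and $\xi_j$ are independent with the same law, each term becomes a squared norm. ■

**Theorem 1** *For every kernel, every distribution, every $n\ge2$ and every $t>0$, we have $EU_t\ge0$. Equality holds if and only if $Y\Phi(X)$ and $-Y\Phi(X)$ have the same distribution.*

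**Proof** We have $EU_t=\sum_{i\ne j}EV_{ij}\ge0$. If $\xi$ is symmetric, every term of (1) vanishes.

Conversely, suppose that (1) vanishes for one value of $(\xi_p)_{p\in B}$. Weight the law of $\chi(\xi)$ by $(1-\|\chi\|^2)^{1/2}$. This gives a finite measure on the unit ball whose odd moments are all zero. Its Fourier transform is therefore real, and the measure is symmetric. The weight is even and positive, so $\chi(\xi)$ is symmetric, and hence so is $\xi=A_B^{1/2}\chi/(1-\|\chi\|^2)^{1/2}$. ■

For the Gaussian kernel of any width, $Y\Phi(X)$ determines $(X,Y)$. The expected tilt is then strictly positive unless the labels are pure noise. For a general kernel, it can be positive even if $g$ is orthogonal to every function which the kernel represents.

Since $U_t=t\operatorname{tr}(\mathbf K+t\mathbf I)^{-1}-t\,\mathbf y^\top(\mathbf K+t\mathbf I)^{-1}\mathbf y$, the theorem compares true and random labels.

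**Corollary 1** *Let $\boldsymbol\varepsilon$ be a vector of independent fair signs, independent of the sample. Then for all $t>0$,*

$$E\big[\mathbf y^\top(\mathbf K+t\mathbf I)^{-1}\mathbf y\big]\le E\big[\boldsymbol\varepsilon^\top(\mathbf K+t\mathbf I)^{-1}\boldsymbol\varepsilon\big].$$

*By monotone convergence, this also holds for $t=0$ if $\mathbf K$ is almost surely invertible.*

For $t=0$, the two sides are the expected squared norms of the minimum norm interpolants. For $t>0$, they are the expected optimal values of the ridge objective, divided by $t$.

Binary labels are not essential here. Applying the series of Lemma 1 to $\Phi(X_i)$ in place of $\xi_i$ gives $E\sum_{i\ne j}h(X_i)h(X_j)H_{ij}\ge0$ for every integrable $h$, where $\mathbf H=\mathbf K(\mathbf K+t\mathbf I)^{-1}$. Letting $t\to0$ gives the same inequality for the hat matrix of ordinary least squares.

### 3.2 General Weights

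One might expect any increasing filter to behave in the same way. The correct condition is stronger. A function $\varphi$ is *operator monotone* if $0\preceq\mathbf M\preceq\mathbf M'$ implies $\varphi(\mathbf M)\preceq\varphi(\mathbf M')$ for matrices of every size. We use Löwner's theorem in two forms (Löwner, 1934; Bhatia, 1997, Chapter V).

First, a continuously differentiable $h$ is operator monotone on $(0,\infty)$ if and only if the divided difference $h[a,b]=(h(a)-h(b))/(a-b)$, with $h[a,a]=h'(a)$, is a positive semidefinite kernel.

Second, an operator monotone $\varphi$ with $\varphi(0)=\varphi(0+)=0$ has the form $bl+\int l/(l+t)\,\nu(dt)$, where $b\ge0$ and $\nu$ is a positive measure on $(0,\infty)$. For a filter, the growth conditions at zero and at infinity then give

$$\varphi(l)=\int\frac l{l+t}\,\nu(dt),\qquad\int(1+t^{-1})\,\nu(dt)<\infty. \tag{2}$$

**Theorem 2** *Let $\varphi\neq0$ be a filter. The constants below depend only on $\varphi$, except that $C'$ also depends on $\rho$.*

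*(a) Suppose that $\varphi$ is operator monotone. Then $EU_\varphi\ge0$ for every problem. If $k\le1$, then $P(U_\varphi\le-s\sqrt n)\le C/s^2$ for all $s>0$, and the tilt test detects every $(D,\rho)$-informative problem once $n\ge C'D^{2/3}$.*

*(b) Suppose that $\varphi$ is not operator monotone. Then for all large $n$ there is a noise-free, $(Cn,1)$-informative problem with $k\le1$ such that $EU_\varphi\le-cn$ and $P(U_\varphi\le-cn)\ge1-C/n$.*

Thus the tilt test with a given filter either works with $O(D^{2/3})$ examples, or still fails with order $D$ examples.

By (2), a nonzero operator monotone filter approaches its limit no faster than $1/l$. The cut-off, the gradient flow filter, and the filter $1-t^2/(l+t)^2$ therefore all fall under (b). Now $-U_\varphi$ is the amount by which $\sum_i(1-\varphi(l_i))z_i^2$ exceeds its mean under random labels. So the summed squared training error of spectral cut-off, of gradient flow, and even of ridge regression can be larger on noise-free labels than on random labels by an amount of order $n$. For the ridge *objective*, Corollary 1 rules this out.

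Taking the absolute value of the tilt does not remove the difficulty. If neither $\varphi$ nor $-\varphi$ is operator monotone, (b) supplies problems with both signs of $EU_\varphi$. Placing them in orthogonal subspaces and varying the mixing weight gives a noise-free, $(Cn,1)$-informative problem with $EU_\varphi=0$.

## 4. Telling Complex Data from Noise

We now show that, in the worst case, no use of the sample improves on the ridge tilt by more than a constant factor.

### 4.1 Bounded Kernels

**Theorem 3** *Let $n^*=\max\{D^{2/3}\rho^{-4/3},\,D^{1/2}\rho^{-2}\}$. If $k\le1$ and $n\ge Cn^*$, the tilt test with the ridge filter and $t=\max\{1,n/D\}$ detects every $(D,\rho)$-informative problem. If $D\ge C$, $\rho\le c$ and $n\le cn^*$, no test of level $0.1$ detects all such problems.*

Consider the kernel $k(x,x')=1\{x=x'\}$ on a finite alphabet. If $N_x^\pm$ counts the occurrences of $x$ with label $\pm1$, then

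$$U_t=\sum_x\frac{(N_x^+-N_x^-)^2-N_x^+-N_x^-}{N_x^++N_x^-+t}.$$

For $t=0$, this is the statistic with which Chan et al. (2014) settled the sample complexity of testing whether two discrete distributions are equal. The lower bound in Theorem 3 is theirs. The new part is that their upper bound holds for every bounded kernel and every input distribution.

### 4.2 Kernels with Decaying Spectrum

A smaller ridge takes advantage of decaying eigenvalues. We now assume only $Ek(X,X)<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and eigenfunctions of the integral operator of $k$. Its nonzero eigenvalues are those of $\Sigma=E[\xi\otimes\xi]$. Put

$$\Gamma=\sum_j\log(1+n\lambda_j/t).$$

Given $2n$ examples, the *subsampled tilt test* draws $N$ uniformly from $\{n+1,\dots,2n\}$ and applies the ridge tilt test to the first $N$ examples.

**Theorem 4** *If $\Gamma\le\rho^2n/320$ and $\rho^2n^{3/2}\ge C(tD+n)$, the subsampled tilt test detects every $(D,\rho)$-informative problem.*

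For polynomial decay, this is sharp in terms of the relevant dimension.

**Theorem 5** *Fix $a>1$, $b>1$ and $0<\rho\le1$. Consider all problems with $j^{-a}\le\lambda_j\le bj^{-a}$ for all $j$, with $g\in\operatorname{span}(\psi_1,\dots,\psi_d)$, and with $\|g\|_{L^2}\ge\rho$. The number of examples needed to detect all of them at level $0.1$ is*

$$\Theta\big(d^{\,2a/(2a+1)}\big),$$

*with constants depending on $a,b,\rho$. The subsampled tilt test attains this order.*

In other words, $n$ kernel PCA coefficients reveal the presence of information up to dimension $n^{1+1/(2a)}$. Beyond this dimension, there are noise-free problems which no test can tell from pure noise.

## 5. Discussion

### 5.1 Connections to Other Inequalities

For the linear weight $\varphi(l)=l$, the tilt is the off-diagonal part of the unnormalized kernel-target alignment (Cristianini et al., 2002). Its mean is $n(n-1)\|E\xi\|^2$, so positivity is immediate. For one-dimensional features and $t\to0$, Theorem 1 reduces to $E[\xi_1\xi_2/\sum_i\xi_i^2]\ge0$. This is known from self-normalized sums, where it follows from a Laplace transform (see Giné, Götze and Mason, 1997).

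The closest result in spirit is due to Wagner and Welzl (2001). It implies that, for absolutely continuous inputs in $\mathbb R^d$, true labels are at least as likely as random labels to be separable by a hyperplane through the origin.

The comparison of $\mathbf y^\top\mathbf K^{-1}\mathbf y$ and of gradient descent on true and random labels was used by Arora et al. (2019) to explain the experiments of Zhang et al. (2017). Our results show that the first comparison holds in expectation for every distribution, while the second does not. We are not aware of earlier versions of Lemma 1 or of the characterization in Theorem 2.

### 5.2 Connections to Testing

The ridge tilt is not a new statistic. Close relatives are the kernel Fisher discriminant test of Harchaoui, Bach and Moulines (2008) and the diagonal-deleted quadratic forms used with many weak instruments (Mikusheva and Sun, 2022).

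Hagrass, Sriperumbudur and Li (2024) prove minimax rates for a large family of spectrally regularized tests. Their guarantees require the regularization to be fine enough to resolve the signal, which for a general bounded kernel means $n\gtrsim D$. Theorems 2 and 3 cover the range $n\ll D$, in which the choice of filter becomes decisive.

Kong and Valiant (2018) estimate the noise variance of a linear model from fewer examples than dimensions. This is a stronger conclusion than detection. For unknown covariance, however, they assume a linear image of independent coordinates with bounded fourth moments, and their error grows with the largest eigenvalue. Our bounds allow arbitrary features, and large eigenvalues enter Theorem 4 only logarithmically. Their lower bounds, like those of Verzelen and Gassiat (2018), show that an unknown covariance can hide a signal. The proof of Theorem 5 uses the same idea.

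For prediction, Kim et al. (2026) show that principal component regression dominates monotone spectral filters. For detection by the tilt, the ranking of cut-off and ridge is reversed.

### 5.3 Limitations

The test establishes that information is present. It does not estimate the Bayes error. The lower bounds concern the worst case, and a particular kernel on a low-dimensional input space may be easier. We do not know whether the random sample size in Theorem 4 is needed.

## 6. Conclusion

Labels favor the leading kernel PCA components without any assumption on the kernel, provided that the preference is measured in expectation and with an operator monotone weight. For every other filter this fails. With ridge weights, the preference becomes visible, up to constants, as early as any test can guarantee to see it. A plot which shows nothing but a noise floor can therefore still prove that the labels are not noise.

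## Appendix A. Fluctuations of the Tilt

Let $V_t=\sum_{i\ne j}V_{ij}\ge0$. We bound $V_t$ from below and then show that $U_t$ stays close to it.

### A.1 The Signal

The term $m=0$ of (1) is $\|A_B^{-1/2}E_\xi[w_B(\xi)\xi]\|^2$. By the Cauchy–Schwarz inequality and $A_B\preceq A$, for every $\theta\ne0$,

$$V_{ij}\ge\frac{\big(E_\xi[w_B(\xi)\langle\theta,\xi\rangle]\big)^2}{\langle\theta,A\theta\rangle}. \tag{3}$$

Write $f=\langle\theta,\Phi\rangle$. Since $w_B$ is even, the expectation in the numerator equals the mean of $w_B(\Phi(X))f(X)g(X)$ over $X$. The denominator is $t\|\theta\|^2+\sum_if(X_i)^2$.

If $k\le1$, then $w_B\ge t/(1+t)$. For a $(D,\rho)$-informative problem, $\sum_if(X_i)^2\le40n$ holds with probability at least $39/40$. On this event, $fg\ge0$ gives, for all $t$ simultaneously,

$$V_t\ge\Big(\frac t{1+t}\Big)^2\,\frac{n(n-1)\rho^2}{tD+40n}. \tag{4}$$

### A.2 The Remainder

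**Lemma 2** *Let $F_p=\sum_{j\ne p}S_{pj}$ and $r_{pq}=R_{pq}/\sqrt{R_{pp}R_{qq}}$. For every problem,*

$$E(U_t-V_t)^2\le C\,E\Big[\operatorname{tr}\mathbf S+\sum_p\frac{F_p^2}{R_{pp}}+\sum_{p\ne q}r_{pq}^2\Big]. \tag{5}$$

*If $k\le1$ and $W=\mathbf 1^\top\mathbf S\mathbf 1$, then*

$$E(U_t-V_t)^2\le C(1+t^{-1})\,E[W+\operatorname{tr}\mathbf S]\le2C(1+t^{-1})\,n. \tag{6}$$

**Proof** Let $E_i$ integrate out $\xi_i$, let $\Delta_i=\mathrm{id}-E_i$, and let $\Delta_I=\prod_{i\in I}\Delta_i$. These are commuting orthogonal projections on $L^2$. From $\mathrm{id}-E_iE_j=\Delta_i+\Delta_j-\Delta_i\Delta_j$ we get

$$U_t-V_t=2\sum_i\Delta_iF_i-2\sum_{i<j}\Delta_i\Delta_jS_{ij}.$$

For square integrable variables $G_I$ indexed by subsets of $[n]$,

$$E\Big(\sum_I\Delta_IG_I\Big)^2=\sum_{I,J}E[\Delta_{I\cup J}G_I\cdot\Delta_{I\cup J}G_J]\le\sum_{I,J}E(\Delta_{J\setminus I}G_I)^2 .$$

This is a discrete form of the variance bound for Skorokhod integrals (compare Decreusefond and Halconruy, 2019). We apply it to singletons and to pairs. It bounds $E(U_t-V_t)^2$ by a constant times the expectation of

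$$\sum F_i^2+\sum(\Delta_pF_i)^2+\sum S_{ij}^2+\sum(\Delta_pR_{ij})^2+\sum(\Delta_p\Delta_qR_{ij})^2, \tag{7}$$

where all sums run over distinct indices. The first sum is at most $\sum_pF_p^2/R_{pp}$, and the third is at most $\operatorname{tr}\mathbf S$.

For the other sums, let $\mathbf R^{(J)}$ be the matrix $\mathbf R$ computed without the examples in $J$ and padded with zeros. By block inversion,

$$\mathbf R^{(J)}=\mathbf R^{1/2}(\mathbf I-\mathbf P_J)\mathbf R^{1/2},$$

where $\mathbf P_J$ projects orthogonally onto the span of the vectors $\mathbf R^{1/2}e_p$, $p\in J$. In particular, $\mathbf R-\mathbf R^{(p)}=v_pv_p^\top$ with $v_p=\mathbf Re_p/\sqrt{R_{pp}}$. Using $\mathbf R^2\preceq\mathbf R$, we obtain

$$\sum_{i\ne p}v_{p,i}^2\le1-R_{pp}=S_{pp},\qquad\mathbf 1^\top v_p=\frac{R_{pp}-F_p}{\sqrt{R_{pp}}}. \tag{8}$$

The operator $\Delta_p$ is a contraction which annihilates everything that does not depend on $\xi_p$. In the expectation of (7), we may therefore bound each $\Delta_p$ by the effect of deleting example $p$.

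Deleting $p$ changes $F_i=-\sum_{j\ne i}R_{ij}$ by $v_{p,i}(\mathbf 1^\top v_p-v_{p,i})$. By (8), the second sum contributes at most $\sum_pS_{pp}(8+2F_p^2/R_{pp})$. Likewise, the fourth sum contributes at most $\sum_pS_{pp}^2\le\operatorname{tr}\mathbf S$. For the fifth sum,

$$\mathbf R-\mathbf R^{(p)}-\mathbf R^{(q)}+\mathbf R^{(p,q)}=\mathbf R^{1/2}(\mathbf P_p+\mathbf P_q-\mathbf P_{p,q})\mathbf R^{1/2}.$$

The cosine between $\mathbf R^{1/2}e_p$ and $\mathbf R^{1/2}e_q$ is $r_{pq}$. The middle factor thus has eigenvalues $\pm r_{pq}$ on their span and vanishes on its complement. The squared Frobenius norm of the product is at most $2r_{pq}^2$. This proves (5).

If $k\le1$, then $1/R_{pp}\le1+t^{-1}$. Hence (8) gives

$$\sum_{p\ne q}r_{pq}^2=\sum_{p\ne q}\frac{v_{p,q}^2}{R_{qq}}\le(1+t^{-1})\operatorname{tr}\mathbf S.$$

Moreover, $\sum_pF_p^2\le2\|\mathbf S\mathbf 1\|^2+2\sum_pS_{pp}^2\le2W+2\operatorname{tr}\mathbf S$. Both $W$ and $\operatorname{tr}\mathbf S$ are at most $n$, and (6) follows. ■

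## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 2(a)

By (2), $U_\varphi=\int U_t\,\nu(dt)$, so $EU_\varphi\ge0$ by Theorem 1. Let $k\le1$ and put $V_\varphi=\int V_t\,\nu(dt)\ge0$. Minkowski's inequality and (6) give

$$\|U_\varphi-V_\varphi\|_{L^2}\le C\sqrt n\int(1+t^{-1})^{1/2}\,\nu(dt)\le C_\varphi\sqrt n .$$

The tail bound follows by Chebyshev's inequality.

For an informative problem, integrating (4) shows that $V_\varphi\ge c_\varphi n^2\rho^2/(D+n)$ with probability at least $39/40$. The threshold of the test is at most $C_\varphi\sqrt n$, because $\varphi(l)^2\le C_\varphi l$ and $\sum_il_i\le n$. The test therefore detects the problem once $n^2\rho^2/(D+n)$ exceeds a sufficiently large multiple of $\sqrt n$. This holds for $n\ge C'D^{2/3}$. ■

### B.2 Proof of the Upper Bound in Theorem 3

Put $s=n/t=\min\{n,D\}\ge1$. Then $\operatorname{tr}\mathbf S^2\le\operatorname{tr}\mathbf S\le s$. Define

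$$\mu=E\xi,\qquad\theta_*=(tI+n\Sigma)^{-1}\mu,\qquad W_*=n^2\langle\theta_*,\mu\rangle .$$

We first bound $EW$. Let $M_m=EA_{[m]}^{-1}$. Since $t\ge1$, all weights $w_B$ are at least $1/2$. The Sherman–Morrison formula and Jensen's inequality give

$$M_{m+1}\preceq M_m-\tfrac12E\big[A_{[m]}^{-1}\Sigma A_{[m]}^{-1}\big]\preceq M_m-\tfrac12M_m\Sigma M_m\preceq\big(M_m^{-1}+\tfrac12\Sigma\big)^{-1}.$$

By induction, $M_n\preceq2(tI+n\Sigma)^{-1}$. Since $W=\|A^{-1/2}\sum_i\xi_i\|^2$,

$$EW\le2n^2\langle\mu,M_n\mu\rangle+\frac2t\,E\Big\|\sum_i(\xi_i-\mu)\Big\|^2\le4W_*+2s .$$

So by (6), $|U_t-V_t|\le C\sqrt{W_*+s}$ with probability at least $19/20$.

Next we show that $W_*\le4s+320V_t$ with probability at least $39/40$. We may assume $W_*>4s$. Let $x=W_*/n^2$. Using $1-w_B\le1/t$ and $\langle\theta_*,\Sigma\theta_*\rangle\le x/n$,

$$E_\xi[w_B(\xi)\langle\theta_*,\xi\rangle]\ge x-t^{-1}\sqrt{x/n}\ge x/2 .$$

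The variable $\langle\theta_*,A\theta_*\rangle$ has mean $x$, so it is at most $40x$ with probability at least $39/40$. In that case (3) gives $V_t\ge n(n-1)x/160\ge W_*/320$.

With probability at least $0.9$, these two events and (4) hold together. Then

$$U_t\ge V_t-C\sqrt{V_t+s}\ge\tfrac12V_t-C'\sqrt s\ge\frac{c\,n^2\rho^2}{\max\{n,D\}}-C'\sqrt s .$$

This exceeds $\sqrt{20s}$ if $n\le D$ and $n^{3/2}\ge CD/\rho^2$. It also does so if $n>D$ and $n\ge C\sqrt D/\rho^2$. ■

### B.3 Proof of Theorem 4

The entries $R_{pp}$ can now be arbitrarily small. We control the last two terms of (5) by showing that they telescope in the sample size.

Let $L_m=E\log(1/w_{[m]}(\xi))$, which is nonincreasing in $m$. The matrix determinant lemma gives

$$\sum_{m=0}^{n-1}L_m=E\log\det(A_{[n]}/t)\le\Gamma,$$

where the inequality follows from Hadamard's inequality in an eigenbasis of $\Sigma$ and from Jensen's inequality. Hence $L_m\le\Gamma/n$ for $m\ge n-1$.

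At sample size $N$, we have $R^{(q)}_{pp}=R_{pp}(1-r_{pq}^2)$. Therefore $Er_{pq}^2\le-E\log(1-r_{pq}^2)=L_{N-2}-L_{N-1}$. Averaging over $N$ gives

$$E\sum_{p\ne q}r_{pq}^2\le\frac{4n^2}n\sum_{N=n+1}^{2n}(L_{N-2}-L_{N-1})\le4\Gamma .$$

Let $Z_N=E[\mathbf 1^\top\mathbf R\mathbf 1]\in[0,N]$ at sample size $N$. Then $E(\mathbf 1^\top v_p)^2=Z_N-Z_{N-1}$. By (8), $F_p^2/R_{pp}\le2(\mathbf 1^\top v_p)^2+2$. The average of $E\sum_pF_p^2/R_{pp}$ over $N$ is thus at most $12n$. Since $\Gamma\le n$, (5) gives $|U_t-V_t|\le C\sqrt n$ with probability at least $19/20$.

It remains to bound $V_t$. Let $e_B=E_\xi[1-w_B(\xi)]$. By the Cauchy–Schwarz inequality, the expectation in the numerator of (3) is at least $\rho-\sqrt{e_B}$. Moreover, $Ee_B\le L_{n-1}\le\rho^2/320$, so each pair $(i,j)$ has $e_B>\rho^2/4$ with probability at most $1/80$. With probability at least $39/40$, this happens for at most half of the pairs. Also, $\sum_if(X_i)^2\le80n$ with probability at least $39/40$.

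Altogether, with probability at least $0.9$,

$$U_t\ge\frac{n^2\rho^2}{8(tD+80n)}-C\sqrt n .$$

Under the hypothesis, this exceeds the threshold, which is at most $\sqrt{40n}$. ■

### B.4 Proof of the Upper Bound in Theorem 5

The function $f=g/\|g\|_{L^2}$ shows that the problem is $(d^a,\rho)$-informative. Take $t=n(\delta n)^{-a}$. Then

$$\Gamma\le\int_0^\infty\log\big(1+b(\delta n/x)^a\big)\,dx=C_{a,b}\,\delta n,$$

which is at most $\rho^2n/320$ for small $\delta=\delta(a,b,\rho)$. The second hypothesis of Theorem 4 reads $\rho^2n^{3/2}\ge C(\delta^{-a}n^{1-a}d^a+n)$. It holds for $n\ge C_{a,b,\rho}\,d^{2a/(2a+1)}$. ■

## Appendix C. Proof of Theorem 2(b)

We construct a finite problem whose expected tilt is negative at a Poisson sample size, and then take many orthogonal copies. We use throughout that $|\operatorname{off}\varphi(\mathbf M)|\le2N\|\varphi\|_\infty$ for a positive semidefinite $N\times N$ matrix $\mathbf M$.

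**Step 1: smoothing.** For $0<\delta\le1/4$, let $\omega$ be a smooth probability density compactly supported in $(0,\delta)$, and put $h(l)=\int\varphi(l+s)\omega(s)\,ds$. This function is smooth with bounded derivatives. By right-continuity, $h\to\varphi$ pointwise as $\delta\to0$. Pointwise limits preserve operator monotonicity, so we can fix $\delta$ such that $h$ is not operator monotone.

By Löwner's theorem, there are $a_1,\dots,a_m>0$ and real $\beta_1,\dots,\beta_m$ with $\sum_{i,j}\beta_i\beta_jh[a_i,a_j]<0$. Let $\pi_j$ be the law of $\tau$ times a Poisson variable of mean $a_j/\tau$, and let $\pi=\sum_j\beta_j\pi_j$. The divided difference is bounded and continuous, and $\pi_j\to\delta_{a_j}$ weakly as $\tau\to0$. We can thus fix $\tau\le1/4$ with

$$J:=\iint h[a,b]\,\pi(da)\,\pi(db)<0 .$$

**Step 2: a symmetric configuration.** A *unit* consists of $m+1$ independent groups of vectors. For $j\ge1$, group $j$ contains a Poisson number of vectors $\pm\sqrt\tau e_j$, with mean $a_j/\tau$ and independent fair signs. Group $0$ contains a Poisson number of zero vectors, with mean one. Each vector in group $j$ carries the weight $\beta_j$, where $\beta_0=-\sum_{j\ge1}\beta_j(a_j/\tau-1)$.

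Take $M$ independent units in mutually orthogonal spaces. Let $\mathbf G$ be the Gram matrix of all their vectors, and let $\boldsymbol\beta$ list the weights. The signed spectral measure

$$\sigma(H)=\mathbf 1^\top1_H(\mathbf G)\,\boldsymbol\beta,\qquad H\subseteq[0,\infty),$$

is a sum of $M$ independent and identically distributed contributions, one from each unit.

We compute their mean. A group $j\ge1$ with $N\ge1$ vectors has the single nonzero eigenvalue $\tau N$. Its unit eigenvector $u$ has random signs, so $E(\mathbf 1^\top u)^2=1$. Given $N$, the group contributes $\beta_j(\delta_{\tau N}+(N-1)\delta_0)$ on average, and this formula also holds for $N=0$. Group $0$ contributes $\beta_0\delta_0$ on average. By the choice of $\beta_0$, the mean contribution of a unit is exactly $\pi$.

**Step 3: a weak common feature.** Let $T(\epsilon)=E\operatorname{off}h(\mathbf G+\epsilon\boldsymbol\beta\boldsymbol\beta^\top)$. By sign symmetry, $T(0)=0$. The Daleckii–Krein formula for the derivative of a matrix function (Bhatia, 1997, Section V.3) gives

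$$T'(0)=E\iint h[a,b]\,\sigma(da)\,\sigma(db)-E\big[\boldsymbol\beta^\top h'(\mathbf G)\boldsymbol\beta\big]=M(M-1)J+O(M).$$

We may differentiate under the expectation because, for every $\epsilon$, the derivative is bounded by a constant times the squared number of vectors.

Fix $M$ with $T'(0)<0$. Then fix $\epsilon>0$ with $T(\epsilon)<0$ and $\epsilon\max_j\beta_j^2\le1/4$. By dominated convergence, there is $0<\eta\le1/4$ such that

$$\mathbf G'=\mathbf G+\epsilon\boldsymbol\beta\boldsymbol\beta^\top+\eta\mathbf 1\mathbf 1^\top$$

still satisfies $E\operatorname{off}h(\mathbf G')<0$. This is the Gram matrix obtained by appending the two common coordinates $\sqrt\epsilon\beta_j$ and $\sqrt\eta$ to each vector of group $j$.

**Step 4: removing the smoothing.** By the definition of $h$, some $s\in(0,1/4)$ satisfies $E\operatorname{off}\varphi(\mathbf G'+s\mathbf I)<0$. Add to each vector $\sqrt s$ times a unit vector, chosen independently and uniformly from $L$ new orthogonal directions. The Gram matrix is then $\mathbf G'+s\mathbf I$ unless two choices coincide. For large $L$, the expected tilt therefore remains negative.

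The vectors now form a Poisson process on a finite subset of the unit ball. Let $\zeta$ be its total intensity and $Q$ its normalized intensity. Write $T_N$ for the expectation of $\operatorname{off}\varphi$ of the Gram matrix of $N$ independent draws from $Q$. We have shown that $ET_N<0$ when $N$ is Poisson with mean $\zeta$.

**Step 5: orthogonal copies.** Let $\xi$ follow the uniform mixture of $m_n=\lceil n/\zeta\rceil$ copies of $Q$ in orthogonal spaces. Let $Y$ be an independent fair sign, let $X=Y\xi$, and use the linear kernel. Every copy has a coordinate equal to $\sqrt\eta$. Summing these coordinates gives $Y=\langle\theta,X\rangle$ with $\|\theta\|^2=m_n/\eta$. The problem is thus noise-free and $(Cn,1)$-informative.

The Gram matrix is block diagonal, so the tilt is the sum of the tilts of the copies. Each copy receives a binomial number of examples. This number converges in law to a Poisson variable of mean $\zeta$ and has bounded second moment. Hence $EU_\varphi/n$ converges to a negative limit.

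Resampling one example changes $U_\varphi$ by at most a constant times the total size of the copies which it leaves and enters. The Efron–Stein inequality gives $\operatorname{Var}U_\varphi=O(n)$, and Chebyshev's inequality completes the proof. ■

## Appendix D. Proofs of the Lower Bounds

### D.1 Theorem 3

Chan et al. (2014) prove the following. For unknown distributions $P_+,P_-$ on $D$ points, distinguishing $P_+=P_-$ from $\|P_+-P_-\|_1\ge2\rho$ with success probability $2/3$ requires $\Omega(n^*)$ samples.

Draw a fair sign $Y$, draw $X$ from $P_Y$, and use $k(x,x')=1\{x=x'\}$. In the first case the labels are pure noise. In the second case, $f=\operatorname{sign}g$ has $\|\theta\|^2\le D$ and $E[fg]=\frac12\|P_+-P_-\|_1\ge\rho$. A test which detects all $(D,\rho)$-informative problems therefore needs $\Omega(n^*)$ examples. ■

### D.2 Theorem 5

Fix an integer $M$ with $(1+2/M)^a\le b$. Let $n\le c\,d^{2a/(2a+1)}$, where $c=c(a,b)$ is small enough that $(M+2)n<d$. We use the linear kernel on $\ell^2$ and an input with independent coordinates:

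- For $Mn<j\le(M+2)n$, coordinate $j$ is centered Gaussian with variance $(Mn)^{-a}$.
- Coordinate $d$ is $d^{-a/2}Y'$, where $Y'$ is a fair sign.
- Every other coordinate $j$ is $j^{-a/2}$ times a fair sign.

Then $j^{-a}\le\lambda_j\le bj^{-a}$ for all $j$. Under the alternative we set $Y=Y'$, so that $g=\psi_d$ and there is no noise. Under the null hypothesis, $Y$ is an independent fair sign.

In both cases, we rotate the $2n$ Gaussian coordinates together with coordinate $d$ by one Haar-distributed orthogonal matrix, which is unknown to the test. This leaves the spectrum unchanged. The law of these $2n+1$ coordinates of the sample, given their Gram matrix and the labels, is the same under both hypotheses. The remaining coordinates are independent of everything else. It therefore suffices to compare the laws of the Gram matrix given the labels.

Up to the factor $(Mn)^{-a}$, this matrix is

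$$\mathbf W+\epsilon\,\mathbf y'\mathbf y'^\top,\qquad\epsilon=(Mn/d)^a,$$

where $\mathbf W$ is an $n\times n$ Wishart matrix with $2n$ degrees of freedom, independent of $(\mathbf y,\mathbf y')$.

Fix $\mathbf y'$. By rotation invariance, the total variation distance between this matrix and $\mathbf W$ equals that between $\mathbf W+\epsilon n\,e_1e_1^\top$ and $\mathbf W$. The Schur complement $1/(\mathbf W^{-1})_{11}$ has law $\chi^2_{n+1}$ and is independent of all entries other than $W_{11}$. The perturbation only shifts this variable by $\epsilon n$. Its density is unimodal and bounded by $C/\sqrt n$, so the distance is at most

$$C\epsilon\sqrt n\le CM^ac^{\,a+1/2}.$$

By the triangle inequality, the two hypotheses are within twice this distance. For small $c$, a test of level $0.1$ then has power at most $0.2$ on average over the rotation, and hence for some fixed rotation. ■
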